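# Uniform Sign Consistency of the Generalized Ridge-Lasso via Optimal Quadratic Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

**Summary.** Daye and Jeng gave conditions for sign consistency of the generalized ridge-lasso estimator (GRIL) with a given penalty matrix and a fixed number of predictors. We determine what the best penalty matrix achieves, uniformly over coefficient vectors whose nonzero magnitudes lie in a known interval with endpoint ratio $R>1$. Put $\delta=(R-1)/(R+1)$. In fixed dimension, one explicit penalty raises the admissible irrepresentability constant from $1$ to $1/\delta$, and no penalty does better when $\lambda_1=o(n)$. The constant $1/\delta$ is also attained when $p\gg n$, for correlated Gaussian designs whose precision matrix has bounded row sums. For standard Gaussian designs with sparsity $s=p^{\alpha+o(1)}$, $0<\alpha<1$, we find the sharp sample size at which some design-dependent GRIL recovers all such $s$-sparse sign patterns:
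$$n\sim 2s^2\max\{\log(p/s^2),\ \delta^2\log(p/s)\}.$$
In the same setting the lasso, the elastic net and weighted fusion need at least $(2-o(1))s^2\log(p/s)$ observations.

**Keywords:** Elastic net; Irrepresentable condition; Lasso; $p\gg n$ problem; Sign consistency; Weighted fusion

## 1 Introduction

Let the data follow the linear model
$$y=X\beta^*+\epsilon,$$
where $X=(x_1,\dots,x_p)$ is an $n\times p$ design. The errors are i.i.d., independent of $X$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. We wish to recover $\operatorname{sgn}(\beta^*)$. Daye and Jeng (2007) placed the elastic net of Zou and Hastie (2005) and their own weighted fusion in one family,
$$\hat\beta=\arg\min_\beta\ \|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\beta^TQ\beta,\qquad Q\succeq0,\tag{1}$$
which they named GRIL.

Let $C=X^TX/n$, let $S$ be the support of $\beta^*$, and put $u=\operatorname{sgn}(\beta_S^*)$. For fixed $p$, their Theorems 3 and 4 relate sign consistency to the condition
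$$\Big\|C_{S^cS}C_{SS}^{-1}u+\frac{2\lambda_2}{\lambda_1}\big(C_{S^cS}C_{SS}^{-1}Q_{SS}-Q_{S^cS}\big)\beta^*_S\Big\|_\infty<1.\tag{2}$$
(Their report prints a minus sign before the second term. Its equations (25) and (27) give the plus sign, as does Theorem 3 of Slawski et al. (2010).) For $Q=0$, this is the irrepresentable condition of Zhao and Yu (2006).

Later work covers larger dimensions. Wainwright (2009) found sharp sample sizes for the lasso at a single coefficient vector. Jia and Yu (2010) treated the elastic net with $p\gg n$, and Hebiri and van de Geer (2011) treated general quadratic penalties. Huang et al. (2011) and El Anbari and Mkhadri (2013) obtained selection consistency after replacing the $\ell_1$ term by a concave or an adaptive one. These results take the quadratic penalty as given, which leaves three questions open.

1. How far can the choice of $Q$ weaken the irrepresentable condition?
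2. Can the best $Q$ be built without knowing the support, including when $p\gg n$?
3. How many observations does the best GRIL need, and is weighted fusion the best?

In this paper we answer these questions for recovery that is uniform over coefficients with magnitudes in a known interval. The main result is Theorem 4, a sharp threshold for standard Gaussian designs. Its lower bound holds for every positive semi-definite $Q$ and all tuning parameters, however they depend on $X$. Its upper bound is attained by an explicit matrix of thresholded sample covariances.

Several ingredients come from earlier work. Cancelling the bias of the $\ell_1$ penalty by a negative quadratic term is the idea behind the minimax concave penalty (Zhang, 2010) and the springback penalty (An et al., 2021). Our penalties reproduce this effect with $Q\succeq0$. Approximate inverses of $C$ are used by Cai et al. (2011) and Javanmard and Montanari (2014). Semi-definite tests on the kernel of $X$ appear in d'Aspremont and El Ghaoui (2011). Chen et al. (2026) prove a quadratic sample-size barrier for a different problem, $\ell_\infty$ estimation with adversarial noise.

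Procedures outside (1) can avoid irrepresentability altogether (Zou, 2006; Jia and Rohe, 2015; Loh and Wainwright, 2017). Our optimality claims concern the GRIL family.

Section 2 finds the optimal irrepresentability constant. Section 3 treats high-dimensional designs, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 The optimal irrepresentable condition

### 2.1 Definition

Fix $R>1$, put $\delta=(R-1)/(R+1)$, and let $m>0$. Define
$$\mathcal B(S)=\{\beta:\ \operatorname{supp}\beta=S,\ \ m(1-\delta)\le|\beta_k|\le m(1+\delta)\text{ for }k\in S\},\qquad \mathcal B_s=\bigcup_{1\le|S|\le s}\mathcal B(S).$$
The interval of magnitudes has midpoint $m$ and endpoint ratio $R$.

We allow $Q$, $\lambda_1>0$ and $\lambda_2\ge0$ to depend on $X$ and on the class, but not on $y$. Let $\pi(\beta^*)$ be the probability, given $X$, that (1) has a unique minimizer and that its sign is $\operatorname{sgn}(\beta^*)$. A GRIL is *uniformly sign consistent* over a class if the infimum of $\pi$ over the class tends to $1$. For random $X$ the convergence is in probability.

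For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Also, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. We write
$$\lambda=\frac{\lambda_1}{2n},\qquad \theta(C,S)=\|C_{S^cS}C_{SS}^{-1}\|_\infty .$$
For the lasso and the elastic net, (2) can hold throughout $\mathcal B(S)$ only if $\theta(C,S)<1$.

### 2.2 A barrier and a penalty that reaches it

The first theorem holds for every $n$ and $p$.

**Theorem 1.** *Let the errors be symmetric and let $C_{SS}$ be invertible. If some GRIL has $\pi(\beta^*)>1/2$ for every $\beta^*\in\mathcal B(S)$, then*
$$\delta\,\theta(C,S)\le1+\frac{\lambda}{m}\|C_{SS}^{-1}\|_\infty .$$

The second theorem is set in the framework of Daye and Jeng. It needs no symmetry of the errors.

**Theorem 2.** *Let $p$, $S$, $m$ and the error law be fixed. Let $X$ be deterministic, with $C\to\Sigma\succ0$ and $\max_{i,j}x_{ij}^2/n\to0$.*

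*(a) Suppose $\delta\,\theta(\Sigma,S)<1$. Let $c_0$ be the smallest eigenvalue of $C$, and take*
$$Q=C/c_0-\mathbf I,\qquad\lambda_2=\lambda_1/(2m),\qquad\lambda_1/n\to0,\qquad\lambda_1/\sqrt n\to\infty .$$
*Then GRIL is uniformly sign consistent over $\mathcal B(S)$.*

*(b) Suppose $\delta\,\theta(\Sigma,S)>1$. Then $\limsup_n\inf_{\mathcal B(S)}\pi\le1/2$ for all sequences $Q$, $\lambda_2$ and $\lambda_1=o(n)$.*

*Remark 1:* The matrix in (a) does not depend on $S$, whereas (b) allows $Q$ to be designed for $S$. Knowing the support therefore does not improve the constant.

*Remark 2:* Zhao and Yu (2006) give an example with two uncorrelated active predictors, each having correlation $2/3$ with an inactive one. There $\theta=4/3$, and (2) fails for the lasso and the elastic net whenever both coefficients are positive. Part (a) gives uniform sign consistency for every $R<7$.

*Remark 3:* Choosing $\lambda_2/\lambda_1$ separately for each $\beta^*$ does not improve the constant in (2) in the worst case. Take $C_{SS}=\mathbf I$ and one inactive predictor $j$ with $C_{jS}=(\theta/s)\mathbf 1^T$, where $\delta\theta>1$ and $s=|S|$ is large. There is $\beta\in\mathcal B(S)$ with $\lfloor sR/(R+1)\rfloor$ positive entries and sum zero. For all its permutations the first term of (2) is $\delta\theta+o(1)>1$, while the second term averages to zero. So for any $Q$, one permutation violates (2) for every $\lambda_2/\lambda_1$.

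## 3 Sign consistency in high dimensions

In this section the errors are Gaussian and $p\to\infty$. The penalties below also shrink $\hat\beta$ by a known common factor. As with the naïve elastic net, this factor can be removed afterwards and does not affect signs.

### 3.1 Correlated designs

**Theorem 3.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\|\Sigma^{-1}\|_\infty\le K_0$. Fix $K_0$ and $\eta>0$. Let $\mathcal B_{s,\eta}$ be the union of the $\mathcal B(S)$ with $1\le|S|\le s$ and $\delta\,\theta(\Sigma,S)\le1-\eta$. Assume that $\lambda/m\to0$ and $\sigma\sqrt{\log p/n}=o(\lambda)$, and take $\lambda_2=n$.*

*(a) Suppose $s^2\log p=o(n)$. Choose $\nu$ with $\sqrt{\log p/n}=o(\nu)$ and $s\nu\to0$. Let the $k$th column of $\Theta$ minimize $\|v\|_1$ subject to $\|Cv-\mathbf I_{\cdot k}\|_\infty\le\nu$. Then GRIL with*
$$Q=(\mathbf I-\lambda\Theta/m)^T\,C\,(\mathbf I-\lambda\Theta/m)$$
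*is uniformly sign consistent over $\mathcal B_{s,\eta}$.*

*(b) Suppose $\|\Sigma\|\le K_0$ and $s\log p=o(n\lambda^2/m^2)$. Let $\Gamma=\Gamma(X)$ be symmetric with $\|\Gamma-\Sigma\|_\infty=o_P(\lambda/m)$. Take*
$$Q=\kappa\big(\Gamma-(\lambda/m)\mathbf I\big)-C,$$
*where $\kappa\ge1$ is the smallest value for which $Q\succeq0$. Then $\pi(\beta^*)\to1$ in probability for every deterministic sequence $\beta^*\in\mathcal B_{s,\eta}$.*

The matrices $\Theta$ and $Q$ exist with probability tending to one.

*Remark 1:* Part (a) assumes neither sparsity nor knowledge of $\Sigma^{-1}$. The matrix $\Theta$ is the unsymmetrized estimator of Cai et al. (2011).

*Remark 2:* In (b), $\lambda/m$ may decrease arbitrarily slowly. Thus $s\log p=o(n)$ suffices when $\sigma/m$ is bounded and $\Gamma$ is consistent in $\|\cdot\|_\infty$. One can take $\Gamma=\Sigma$ if it is known, or a thresholded covariance matrix (Bickel and Levina, 2008). Indeed, if $\|C-\Sigma\|_{\max}\le t$, thresholding at $2t$ gives $|\Gamma_{jk}-\Sigma_{jk}|\le3\min(t,|\Sigma_{jk}|)$. So $\Gamma$ is consistent whenever $\max_j\sum_k|\Sigma_{jk}|^q$ is bounded for some $q\in(0,1)$.

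### 3.2 The sharp sample size

We call $Q$ *of fusion type* if
$$Q_{kk}\ge\sum_{l\ne k}|Q_{kl}|\quad\text{and}\quad Q_{jk}C_{jk}\le0\qquad\text{for all }j\ne k.$$
This covers the lasso, the elastic net, and weighted fusion with arbitrary nonnegative weights.

Let $L$ have zero diagonal and off-diagonal entries
$$L_{jk}=C_{jk}1\{|C_{jk}|>\tau_*\},\qquad\tau_*^2=\frac2n\Big(\max\{\log(p/n),0\}+\sqrt{\log p}\Big).$$

**Theorem 4.** *Let $X$ have i.i.d. $N(0,1)$ entries, and fix $R$, $m$ and $\sigma$. Suppose that $s=p^{\alpha+o(1)}$ with $0<\alpha<1$, and that $n/(2s^2\log p)\to c\in(0,\infty)$. Put*
$$c^*=\max\{1-2\alpha,\ \delta^2(1-\alpha)\}.$$

*(a) If $c>c^*$, then GRIL with*
$$Q=(\mathbf I+\lambda L/m)\,C\,(\mathbf I+\lambda L/m),\qquad\lambda=\frac{m\log p}{\sqrt n},\qquad\lambda_2=n$$
*is uniformly sign consistent over $\mathcal B_s$.*

*(b) If $c<c^*$, then with probability tending to one, $X$ has the following property. For every $Q\succeq0$, $\lambda_1>0$ and $\lambda_2\ge0$, some $\beta^*\in\mathcal B_s$ has $\pi(\beta^*)\le1/2$.*

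*(c) Among penalties of fusion type the critical value is $1-\alpha$. If $c<1-\alpha$, the property in (b) holds for all such $Q$. If $c>1-\alpha$, then $Q=0$ with the $\lambda$ of (a) is uniformly sign consistent over $\mathcal B_s$.*

*Remark 1:* We always have $c^*<1-\alpha$, so weighted fusion is strictly suboptimal for this problem. For $R=2$ and $\alpha\ge8/17$, the optimal penalty needs one ninth as many observations.

*Remark 2:* Apart from a rescaling, the optimal penalty adds approximately $(\lambda/m)L$ to the Gram matrix. Its effective off-diagonal entries have the same sign as the large sample correlations. Those of weighted fusion have the opposite sign.

*Remark 3:* The two terms of $c^*$ have different origins. The strongest spurious correlations can be cancelled only up to the factor $\delta$, which gives $\delta^2\log(p/s)$. The rank of $X$ prevents cancelling the more numerous moderate ones, which gives $\log(p/s^2)$. The theorem also shows that the order $s^2\log p$ in Theorem 3(a) cannot be lowered in general.

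## 4 Discussion

A quadratic penalty can weaken the uniform irrepresentable condition by exactly the factor $(R+1)/(R-1)$. This factor tends to one as $R\to\infty$. In the setting of Theorem 2, a bound on the coefficient ratio is therefore necessary for any gain over the lasso.

Our constructions use the midpoint $m$, and our lower bounds concern tuning that does not depend on $y$. We do not settle the boundary cases $\delta\theta=1$ and $c=c^*$. The sharp sample-size constant is proved only for standard Gaussian designs.

## 5 Appendix

Dividing $y$, $\beta^*$ and $\lambda$ by $m$, we assume $m=1$, and we write $\beta$ for $\beta^*$. Put
$$H=C+\lambda_2Q/n,\qquad\xi=X^T\epsilon/n,\qquad g=C\beta+\xi.$$
Then GRIL minimizes $\frac12b^THb-g^Tb+\lambda\|b\|_1$ over $b$. When $H_{SS}\succ0$, define
$$\tilde\beta=H_{SS}^{-1}(g_S-\lambda u),\qquad z_j=(g_j-H_{jS}\tilde\beta)/\lambda\quad(j\notin S).$$

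We use the optimality conditions in the form of Wainwright (2009). Sign recovery by a unique minimizer implies
$$H_{SS}\succ0,\qquad\operatorname{sgn}\tilde\beta=u,\qquad|z_j|\le1\quad(j\notin S).\tag{3}$$
Here $H_{SS}\succ0$ because the objective would be locally affine, hence locally constant, along a null vector of $H_{SS}$. Conversely, (3) with $\max_j|z_j|<1$ implies sign recovery by a unique minimizer.

Suppose $H=\kappa G$ with $\kappa>0$, and put $e=(g-G\beta)/\lambda$. Substitution gives
$$h:=G_{SS}^{-1}(u-e_S),\qquad\kappa\tilde\beta=\beta_S-\lambda h,\qquad z_j=e_j+G_{jS}h.\tag{4}$$

### 5.1 Proof of Theorem 1

The quantities $\tilde\beta$ and $z_j$ are affine in $\epsilon$. If an inequality in (3) fails at $\epsilon=0$, then by symmetry it fails with probability at least $1/2$. Hence (3) holds at $\epsilon=0$ for every $\beta\in\mathcal B(S)$.

For $j\notin S$ define the row vectors
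$$B_j=H_{jS}H_{SS}^{-1},\qquad V_j=(C_{jS}-B_jC_{SS})/\lambda.$$
At $\epsilon=0$ we have $z_j=B_ju+V_j\beta_S$. Maximizing over signs and magnitudes gives
$$\|B_j+V_j\|_1+\delta\|V_j\|_1\le1.\tag{5}$$
In particular $\|B_j\|_1\le1/\delta$ and $\|V_j\|_1\le1/\delta$. The theorem follows from $C_{jS}C_{SS}^{-1}=B_j+\lambda V_jC_{SS}^{-1}$. □

### 5.2 Proof of Theorem 2

**Lemma 1.** *Let $H=\kappa G$ and $\lambda\to0$. Suppose that, uniformly over a class of vectors $\beta$,*
$$\|e-\beta\|_\infty\to0,\qquad\|G_{\cdot S}-\Sigma_{\cdot S}\|_\infty\to0,\qquad\|\Sigma_{SS}^{-1}\|_\infty=O(1),\qquad\delta\,\theta(\Sigma,S)\le1-\eta .$$
*Then GRIL eventually recovers the sign of every vector in the class.*

*Proof.* A Neumann series shows that $G_{SS}$ is invertible, hence positive definite, with $\|G_{SS}^{-1}\|_\infty=O(1)$. So $\lambda\|h\|_\infty\to0$, and the signs on $S$ are correct by (4). With $A=\Sigma_{S^cS}\Sigma_{SS}^{-1}$,
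$$G_{S^cS}G_{SS}^{-1}-A=\big[(G-\Sigma)_{S^cS}-A(G-\Sigma)_{SS}\big]G_{SS}^{-1}\to0$$
in $\|\cdot\|_\infty$. Therefore $z=A(u-\beta_S)+o(1)$. Since $\|u-\beta_S\|_\infty\le\delta$, we get $\|z\|_\infty\le1-\eta+o(1)$. □

For (a), we have $H=\kappa G$ with $\kappa=1+\lambda/c_0$ and $G=C-(\lambda/\kappa)\mathbf I$. Then $e=\beta/\kappa+\xi/\lambda=\beta+o_P(1)$, and Lemma 1 applies.

For (b), the conclusion of Theorem 1 is false for large $n$. So either $H_{SS}$ is singular and $\pi=0$, or (5) fails for some $j$. In the second case some $\beta\in\mathcal B(S)$ has $z_j>1$ at $\epsilon=0$, and recovery requires $\xi_j-B_j\xi_S<0$.

By the Lindeberg–Feller theorem, $\sqrt n\,\xi$ converges in law to $N(0,\sigma^2\Sigma)$. Normalizing the linear form and passing to subsequences shows that the probability of $\xi_j-B_j\xi_S<0$ tends to $1/2$. □

### 5.3 Proof of Theorem 3

Let $\Omega=\Sigma^{-1}$. The identity $\Sigma_{SS}^{-1}=\Omega_{SS}+\Omega_{SS^c}\Sigma_{S^cS}\Sigma_{SS}^{-1}$ gives $\|\Sigma_{SS}^{-1}\|_\infty\le K_0/\delta$ on the class. Bernstein's inequality for products of Gaussian variables, with a union bound, shows that $\|C-\Sigma\|_{\max}$ and $\|C\Omega-\mathbf I\|_{\max}$ are $O_P(\sqrt{\log p/n})$. Also $\|\xi\|_\infty=O_P(\sigma\sqrt{\log p/n})=o_P(\lambda)$.

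For (a), the columns of $\Omega$ are feasible with probability tending to one. Hence $\|\Theta^T\|_\infty\le K_0$. Put $\Delta=C\Theta-\mathbf I$, so that $\|\Delta\|_{\max}\le\nu$. Then $H=2G$, where
$$G=C-\lambda\mathbf I-\lambda U,\qquad U=\tfrac12(\Delta+\Delta^T)-\tfrac\lambda2\Theta^T(\mathbf I+\Delta).$$
For all $|S|\le s$ we have $\|U_{\cdot S}\|_\infty\le s\nu+\lambda K_0(1+s\nu)\to0$. Since $e=\beta+U\beta+\xi/\lambda$ and $s\|C-\Sigma\|_{\max}=o_P(1)$, Lemma 1 applies to the whole class at once.

For (b), put $G=\Gamma-\lambda\mathbf I$. Its smallest eigenvalue is at least $1/K_0-o_P(1)$, so $\kappa$ exists and $H=\kappa G$. Moreover
$$\lambda(e-\beta)=\xi+(C-\Sigma)\beta+(\Sigma-\Gamma)\beta.$$
As $\beta^T\Sigma\beta\le4K_0s$, Bernstein's inequality gives $\|(C-\Sigma)\beta\|_\infty=O_P(\sqrt{s\log p/n})=o_P(\lambda)$. Lemma 1 applies again. □

### 5.4 Properties of the standard Gaussian design

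From here on we are in the setting of Theorem 4. Put $\tau_t=\sqrt{2t\log p/n}$, so that $s\tau_t\to\sqrt{t/c}$. The following hold with probability tending to one.

**(G1)** $\|C-\mathbf I\|_{\max}\le\mu:=c_1\sqrt{\log p/n}=O(1/s)$. For a large constant $c_1$, this fails with probability at most $p^{-20}$.

**(G2)** For all $S$, $\|X_S\|\le\sqrt n+O(\sqrt{|S|\log p})$. If $|S|\log p\le n$, then also $\|C_{SS}-\mathbf I\|=O(\sqrt{|S|\log p/n})$.

**(G3)** Fix $t\in(0,1)$. For every $j$, there are $p^{1-t+o(1)}$ indices $k\neq j$ with $|C_{jk}|>\tau_t$. The same is true for the condition $\tau_t<|C_{jk}|\le(1+1/\log p)\tau_t$.

**(G4)** $\max_{|S|\le s}\|C_{SS}-\mathbf I\|_F\to0$.

Property (G1) is Bernstein's inequality. Property (G2) follows by a union bound from this fact: the singular values of an $n\times k$ standard Gaussian matrix, when $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$, and the upper bound holds for every $k$ (Davidson and Szarek, 2001).

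For (G3), condition on $x_j$ with $|C_{jj}-1|\le\mu$. The $C_{jk}$ are then i.i.d. $N(0,C_{jj}/n)$, and each condition has probability $p^{-t+o(1)}$. Now apply Chernoff's bound.

For (G4), order a set $S$ of size $s$. Let $P_k$ project onto the span of the columns in $S$ that precede $x_k$. By (G2),
$$\sum_{l<k}C_{lk}^2\le\frac2n\sum_k\|P_kx_k\|^2,$$
where all indices range over $S$. The sum on the right is $\chi^2$ with $s(s-1)/2$ degrees of freedom. A union bound makes the right side $O((s^2+s\log p)/n)=o(1)$ for all $S$. The diagonal contributes at most $s\mu^2=o(1)$.

The lower bound also needs the next lemma. Approximating a kernel matrix by its linear part goes back to El Karoui (2010); see also Fan and Montanari (2019). The decoupling strategy is that of Kaushik et al. (2025).

**Lemma 2.** *Fix $0<t<1-2\alpha$, and put $d=p^{1-t}$ and $\gamma=\sqrt{2/\pi}\,d\sqrt n/p$. Let $T$ have zero diagonal and entries $T_{jk}=\operatorname{sgn}(C_{jk})1\{|C_{jk}|>\tau_t\}$. There is $\varepsilon_0\in(0,\alpha)$ such that $d\ge np^{\varepsilon_0}$ for large $p$ and, with probability tending to one:*

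*(i) $T=\gamma C+W$ with $\|W\|\le p^{-\varepsilon_0}d/\sqrt n$;*

*(ii) $\big\|X_JX_J^T/|J|-\mathbf I\big\|_F\le p^{-\varepsilon_0}\sqrt n$ for every $J$ with $|J|\ge p/(2\log^3p)$.*

*Proof.* We use Theorem 5.1 of Tropp (2016). For independent random vectors $Y_i\in\mathbb R^k$, it gives an absolute constant $c_2$ with
$$\mathbb E\Big\|\sum Y_iY_i^T\Big\|\le2\Big\|\sum\mathbb EY_iY_i^T\Big\|+c_2\log(2k)\,\mathbb E\max_i\|Y_i\|^2.\tag{6}$$
Note that $n=p^{2\alpha+o(1)}$, so $n/d$ and $n/p$ are bounded by negative powers of $p$.

For (ii), let $\mathcal Y$ have columns $\operatorname{vec}(x_kx_k^T-\mathbf I)$. Their covariance matrix has norm $2$, so (6) gives $\mathbb E\|\mathcal Y\|^2=O(p+n^2\log p)$. The norm in (ii) is at most $\|\mathcal Y\|/\sqrt{|J|}$ for all $J$ simultaneously. Markov's inequality proves (ii).

For (i), the diagonal of $W$ is $O(\gamma)=O((n/p)\,d/\sqrt n)$. Let $W^0$ be the off-diagonal part. Put $a=\sqrt{2t\log p}$, and let $\varphi$ be the standard normal density. Then $W^0_{jk}=f(x_j^Tx_k/\sqrt n)$, where
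$$f(x)=\operatorname{sgn}(x)1\{|x|>a\}-2\varphi(a)x.$$
Averaging over a uniformly random subset $J$ gives $\mathbb E\|W^0\|\le4\max_J\mathbb E\|W^0_{JJ^c}\|$. Given $X_J$, the columns of $W^0_{JJ^c}$ are i.i.d. Let $\mathcal K$ be their second moment matrix.

Suppose (G1) holds for $X_J$. Expand $x\mapsto f(\sqrt{C_{jj}}\,x)$ in orthonormal Hermite polynomials, with coefficients $b_{jr}$. The even coefficients vanish. With $a_j=a/\sqrt{C_{jj}}$, integration by parts gives
$$b_{j1}=2\varphi(a_j)-2\varphi(a)\sqrt{C_{jj}}=O(p^{-t}\mu\log p),\qquad b_{jr}=\frac{2\varphi(a_j)\,\mathrm{He}_{r-1}(a_j)}{\sqrt{r!}}\quad(r\ge3\text{ odd}).$$
Thus $|b_{jr}|\le p^{-t+o(1)}$ for each fixed $r$. Also $\mathcal K_{jj}=\sum_rb_{jr}^2=O(p^{-t})$.

For $j\ne l$ we have $\mathcal K_{jl}=\sum_rb_{jr}b_{lr}\rho^r$, where $\rho=C_{jl}/\sqrt{C_{jj}C_{ll}}$ satisfies $|\rho|\le2\mu$. Cut the series at a fixed $r_0$ with $(2\mu)^{r_0-3}\le1/p$, and bound the tail by Cauchy–Schwarz. This gives $|\mathcal K_{jl}|\le p^{-2t+o(1)}n^{-3/2}$, and hence
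$$p\|\mathcal K\|\le p^{o(1)}(d+d^2n^{-3/2}).$$
The event where (G1) fails contributes $o(1)$ to $\mathbb E\,p\|\mathcal K\|$. This follows from Cauchy–Schwarz, since $\operatorname{tr}\mathcal K\le2\sum_j(1+C_{jj})$.

The squared norm of a column of $W^0$ is at most twice the number of nonzero entries in that column of $T$, plus $2\gamma^2p\|C-\mathbf I\|_{\max}^2$. By the bounds used for (G1) and (G3), its expected maximum is at most $dp^{o(1)}$. Now (6) yields
$$\mathbb E\|W^0\|\le p^{o(1)}\big(\sqrt d+dn^{-3/4}\big).$$
This is smaller than $d/\sqrt n$ by a power of $p$, so Markov's inequality proves (i). □

### 5.5 Proof of Theorem 4(a)

Here $H=2G$, where
$$G=C+\lambda Z,\qquad Z=\tfrac12(CL+LC)+\tfrac\lambda2LCL.$$
We first show that $Z$ is close to $L$.

Given $x_k$ with $|C_{kk}-1|\le\mu$, the number of nonzero entries in column $k$ of $L$ is binomial. Its mean is at most $3pe^{-n\tau_*^2/2}\le3ne^{-\sqrt{\log p}}$. So with probability tending to one, every column has at most $6ne^{-\sqrt{\log p}}$ nonzero entries, and squared norm at most
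$$\omega^2:=6ne^{-\sqrt{\log p}}\mu^2=O\big(e^{-\sqrt{\log p}}\log p\big).$$
By (G2), $(LCL)_{kk}\le2\omega^2$. As $LCL\succeq0$, this gives $\|LCL\|_{\max}\le2\omega^2$. Also $0\le(CL)_{kk}\le\omega^2$.

For $j\ne k$, write
$$(CL)_{jk}=C_{jj}L_{jk}+x_j^Tv_{jk}/n,\qquad v_{jk}=\sum_{l\ne j}L_{lk}x_l.$$
The vector $v_{jk}$ is independent of $x_j$, and $\|v_{jk}\|^2\le2n\omega^2$ by (G2). A union bound gives $\max_{j\neq k}|x_j^Tv_{jk}|/n=O(\omega\mu)$ with probability tending to one. Since $\lambda=O(\sqrt{\log p}/s)$, we obtain
$$\max_{j\ne k}|Z_{jk}-L_{jk}|=o(1/s),\qquad\max_k|Z_{kk}|=o(1).$$

All estimates below are uniform over $\mathcal B_s$. By (G4), $\|Z_{SS}\|=o(1)$ and $\|G_{SS}-\mathbf I\|=o(1)$. In (4) we have $e=\xi/\lambda-Z\beta$, with $\|\xi\|_\infty/\lambda=o_P(1)$. Hence $\|h-u\|=o_P(\sqrt s)$. It follows that $\lambda\|h\|_\infty=o_P(1)$, so the signs on $S$ are correct.

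For $j\notin S$ we have $\|G_{jS}\|=O(s^{-1/2})$ and $\|G_{jS}-C_{jS}\|_1=O(\lambda)$. Therefore
$$z_j=\sum_{k\in S}(C_{jk}u_k-L_{jk}\beta_k)+o_P(1).\tag{7}$$
Each summand has modulus at most $\max(\tau_*,\delta|C_{jk}|)$.

Choose $t\in(1-\alpha,1)$ with $\delta^2t<c$. By (G3), only $o(s)$ of the $|C_{jk}|$ exceed $\tau_t$, and by (G1) they contribute $o(1)$. Thus
$$\max_j|z_j|\le\max(s\tau_*,\ \delta s\tau_t)+o_P(1).$$
The maximum on the right converges to $\sqrt{\max\{1-2\alpha,\delta^2t\}/c}<1$. □

### 5.6 Proof of Theorem 4(b)

Fix a design satisfying (G1)–(G4), and Lemma 2 where it is needed. Suppose some GRIL has $\pi>1/2$ throughout $\mathcal B_s$. As in Section 5.1, (3) holds at $\epsilon=0$ for every $\beta\in\mathcal B_s$, and (5) holds for every $|S|\le s$. We set $\epsilon=0$ from now on. None of the error terms below depends on $Q$, $\lambda_1$ or $\lambda_2$.

Supports of size one give $\lambda<(1-\delta)C_{kk}$. Hence $\lambda<1$ and $C_{kk}-\lambda\ge\delta/2$ for large $p$.

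**Step 1: the case $c<\delta^2(1-\alpha)$.** Choose $t<1-\alpha$ with $\delta^2t>c$, and fix $j$. By (G3) there is a set $S\not\ni j$ of size $s$ on which $|C_{jk}|>\tau_t$. Let $u=\operatorname{sgn}C_{Sj}$.

By (G2), $\|(C_{SS}-\mathbf I)u\|=O(1)$. Delete from $S$ the $O(\sqrt s)$ indices at which this vector exceeds $s^{-1/4}$ in modulus. By (G1), the reduced set satisfies $\|(C_{SS}-\mathbf I)u\|_\infty=o(1)$.

From (5), $\|B_j+\lambda V_j\|_1\le\|B_j+V_j\|_1+\|V_j\|_1\le1/\delta$. Hence
$$(1-o(1))s\tau_t\le C_{jS}u=(B_j+\lambda V_j)u+B_j(C_{SS}-\mathbf I)u\le1/\delta+o(1).$$
This contradicts $\delta^2t>c$.

**Step 2: the structure of a successful penalty.** This step holds for every $c$. Let $D$ be diagonal with entries $D_k=(C_{kk}-\lambda)/H_{kk}\in(0,1)$. Define
$$F=HD,\qquad M=(C-F)/\lambda=\mathbf I+E.$$
Then $E$ has zero diagonal and $F_{kk}\ge\delta/2$. Since $F_{jS}=B_jF_{SS}$,
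$$B_j+V_j=E_{jS}-B_jE_{SS}.\tag{8}$$

Let $s_0<s$ be a small constant multiple of $s$ with $2(s_0+1)\mu\le\delta/2$. Take $|S|\le s_0$ and $j\notin S$. Consider the vector with $\beta_j=1-\delta$ and $\beta_S=(1+\delta)u$, where $u$ holds the signs of $B_j$ and zeros count as positive.

For this vector, the $j$th coordinate of $\tilde\beta$ is a positive multiple of $g_j-\lambda-B_j(g_S-\lambda u)$, and it must be positive. Since $\|g-\beta\|_\infty\le\delta/2$, we obtain
$$\|B_j\|_1\le\frac{1-\delta/2-\lambda}{1+\delta/2-\lambda}\le q:=\frac{2-\delta}{2+\delta}<1.$$
Let $\Lambda$ be the maximum of $\|E_{jS}\|_1$ over all $j$ and all $|S|\le s_0$. By (5) and (8), $\Lambda\le1+q\Lambda$. So there is a constant $K$, depending only on $c$ and $\delta$, with
$$\|E_{jS}\|_1\le K\qquad\text{for all }j\text{ and all }|S|\le s.\tag{9}$$
Call the ordered pair $(j,k)$ *heavy* if $|E_{jk}|>K/s$. Each row has fewer than $s$ heavy entries, and their moduli sum to at most $K$.

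Call $S$ *separated* if $|F_{kl}|\le\delta^2/4$ for all distinct $k,l\in S$. By (9) and (G1), each row of $F$ has $O(1)$ off-diagonal entries above this level. By Turán's theorem, any set of more than a constant times $s$ indices contains a separated set of size $s$.

Let $S$ be separated and $k\in S$. Form $B_k$ relative to $S'=S\setminus\{k\}$. The row vector $(1,-B_k)$, with the $1$ in position $k$, multiplies $F_{SS}$ to a vector supported at $k$. Its entry there is $F_{kk}-B_kF_{S'k}\ge\delta/4$. Hence $\|F_{SS}^{-1}\|_\infty=O(1)$.

For $\beta_S=u$ we have $H_{SS}\tilde\beta=(F_{SS}+\lambda E_{SS})u$. So for separated $S$,
$$D_{SS}^{-1}\tilde\beta=u+\lambda F_{SS}^{-1}E_{SS}u=u+O(\lambda)\quad\text{in }\|\cdot\|_\infty.\tag{10}$$

**Step 3: the case $c<1-2\alpha$, and a block on which $D$ is nearly constant.** Fix $t\in(c,1-2\alpha)$ and write $\tau=\tau_t$. Then $\lim s\tau>1$. We use the notation of Lemma 2, and call $(j,k)$ an *edge* if $T_{jk}\ne0$.

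Sort the indices by $D_k$, and form $\lceil\log^3p\rceil$ consecutive blocks of size $N=\lfloor p/\lceil\log^3p\rceil\rfloor$. For any two blocks $J$ and $J'$, possibly equal, Lemma 2(ii) gives $\|C_{J'J}\|_F^2=(1+o(1))N^2/n$. Also $\|C_{J'J}\|_*\le\operatorname{tr}C\le2p$. By Lemma 2(i),
$$\langle T_{J'J},C_{J'J}\rangle=(1+o(1))\gamma N^2/n.$$
Each edge contributes between $\tau$ and $\mu$ to the left side. So the number $N_e$ of edges in $J'\times J$ satisfies
$$N_e=p^{1+o(1)}d,\qquad\tau N_e\le(1+o(1))\gamma N^2/n.\tag{11}$$

Suppose that $\max D_k/\min D_k>1+1/\log p$ within every block. Let $J$ be the first block and $J'$ the last. Then $D_j\ge p^2D_k$ for $j\in J'$ and $k\in J$. Symmetry of $H$ gives $|F_{jk}|=|F_{kj}|D_k/D_j=O(p^{-2})$.

By (11), some $j\in J'$ has at least $dp^{o(1)}\gg s$ neighbors in $J$. Choose a separated set $S$ of $s$ of them, and take $\beta_S=u=T_{Sj}$. By (10),
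$$\lambda z_j=C_{jS}u-F_{jS}D_{SS}^{-1}\tilde\beta\ge s\tau-o(1)>1>\lambda.$$
This contradicts (3). Hence some block $J$ has $\max_JD_k/\min_JD_k\le1+1/\log p$. We fix this block and let $N_e$ count the edges in $J\times J$.

**Step 4: the entries of $E$ follow the edge signs.** Let $P$ project $\mathbb R^J$ onto the row space of $X_J$, which has dimension $n$. Put
$$P^\perp=\mathbf I-P,\qquad\tilde M=(\min_JD_k)\,M_{JJ}D_{JJ}^{-1}.$$
Since $P^\perp C_{JJ}=0$,
$$P^\perp\tilde MP^\perp=-\lambda^{-1}(\min_JD_k)\,P^\perp H_{JJ}P^\perp\preceq0.$$
Therefore $\operatorname{tr}(P\tilde M)\ge\operatorname{tr}\tilde M=(1-o(1))N$.

By (9), and since $s^2\le p$, each row of $M$ has norm $O(\sqrt p/s)$. So $\|\tilde M\|_F=O(p/s)$. The nuclear norm of $P^\perp\tilde MP^\perp$ equals $\operatorname{tr}(P\tilde M)-\operatorname{tr}\tilde M$, which is at most $\sqrt n\|\tilde M\|_F$. The remainder $\tilde M-P^\perp\tilde MP^\perp$ has rank at most $2n$ and Frobenius norm at most $\|\tilde M\|_F$. Consequently
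$$\|\tilde M\|_*+\|M_{JJ}\|_*=O(\sqrt n\,p/s)=O(p\sqrt{\log p}).\tag{12}$$

By Lemma 2(ii), $C_{JJ}=(N/n)(P+\Delta)$ with $\|\Delta\|_F\le p^{-\varepsilon_0}\sqrt n$. Using Lemma 2(i), (11) and (12),
$$\langle T_{JJ},\tilde M\rangle\ge\frac{\gamma N}{n}\Big(\operatorname{tr}(P\tilde M)-\|\Delta\|_F\|\tilde M\|_F\Big)-\|W\|\,\|\tilde M\|_*\ge(1-o(1))\frac{\gamma N^2}{n}\ge(1-o(1))\tau N_e.$$

Let $E'$ be $E$ with its heavy entries set to zero. Replacing $\tilde M$ by $E'_{JJ}$ changes the left side by at most $KN+KN_e/(s\log p)=o(N_e/s)$. Thus
$$\frac1{N_e}\sum_{j,k\in J}T_{jk}E'_{jk}\ge\tau-o(1/s).\tag{13}$$

**Step 5: the second term of (8) is small on average.** Put $U=T_{JJ}(E'_{JJ})^T$. We claim that
$$\frac1{N_e}\sum_{\text{edges }(j,l)\in J\times J}|U_{jl}|\le p^{-\varepsilon_0+o(1)}\,d/s.\tag{14}$$
Replacing $E'$ by $M$ changes each entry of $U$ by at most $1+K$, which is negligible. It remains to bound the two terms of
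$$T_{JJ}M_{JJ}^T=W_{JJ}M_{JJ}^T+\gamma C_{JJ}M_{JJ}^T.$$

By (G3), all degrees are at most $dp^{o(1)}$. So any sign matrix supported on the edges has spectral norm at most $dp^{o(1)}$. The first term therefore contributes at most
$$\frac{dp^{o(1)}\|W\|\,\|M_{JJ}\|_*}{N_e}\le p^{-\varepsilon_0+o(1)}\,d/\sqrt n.$$

For the second term, fix $l$ and let $\mathcal N$ be its set of neighbors in $J$. By (G2),
$$\sum_{j\in\mathcal N}\frac\gamma n\,|x_j^TX_JM_{lJ}^T|\le\frac\gamma n\sqrt{|\mathcal N|}\,\|X_{\mathcal N}\|\,\|X\|\,\|M_{lJ}\|\le p^{o(1)}\frac{d^2}{s\sqrt n}.$$
Summing over $l$ and dividing by $N_e$ gives at most $p^{o(1)}d/(s\sqrt n)$. This proves (14).

**Step 6: a support on which recovery fails.** Let $\deg(j)$ be the number of neighbors of $j$ in $J$. Draw $j\in J$ with probability $\deg(j)/N_e$. Then draw $k_1,\dots,k_s$ independently and uniformly from these neighbors, and put $u_i=T_{jk_i}$. Each $(j,k_i)$ is a uniformly distributed edge. By (11),
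$$\mathbb E[1/\deg(j)]\le N/N_e=p^{o(1)}/d,\qquad\mathbb P\big(\deg(j)<p^{-\varepsilon_0/2}d\big)\to0.$$

Put $\zeta_i=\sum_{i'\ne i}E'_{k_ik_{i'}}u_{i'}$. Given $(j,k_i)$, it has mean $(s-1)U_{jk_i}/\deg(j)$ and variance at most $K^2/s$. By (14), $\zeta_i\to0$ in probability. Choose $\eta_p\to0$ with $\mathbb P(|\zeta_i|>\eta_p)\to0$.

Call $i$ *bad* if one of the following holds:

- $|\zeta_i|>\eta_p$;
- $(j,k_i)$ is heavy;
- for some $i'\ne i$, either $k_{i'}=k_i$ or $(k_i,k_{i'})$ is heavy.

The last two events have total probability at most $s^2\,\mathbb E[1/\deg(j)]$, which tends to zero because $d\ge np^{\varepsilon_0}$. So the number $b$ of bad indices satisfies $\mathbb Eb=o(s)$.

Let $S$ consist of the $k_i$ that are not bad, and let $u$ be the corresponding signs. These indices are distinct and differ from $j$. Moreover
$$\|E_{SS}u\|_\infty\le\eta_p+Kb/s,\qquad E_{jS}u\ge\sum_{i=1}^su_iE'_{jk_i}-Kb/s.$$
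By (5) and (8),
$$1\ge E_{jS}u-B_jE_{SS}u\ge\sum_{i=1}^su_iE'_{jk_i}-\frac{Kb}s-\frac1\delta\Big(\eta_p+\frac{Kb}s\Big).$$
Taking expectations and using (13) gives $1\ge s\tau-o(1)$. This contradicts $\lim s\tau>1$. □

### 5.7 Proof of Theorem 4(c)

Suppose $c>1-\alpha$ and $Q=0$. The argument leading to (7) applies with $G=C$ and $L=Z=0$. It gives $\max_j|z_j|\le s\tau_t+o_P(1)$ for every $t\in(1-\alpha,1)$. Choosing $t<c$ proves uniform sign consistency.

Now suppose $c<t<1-\alpha$, and let a GRIL of fusion type have $\pi>1/2$ throughout $\mathcal B_s$. Step 2 of Section 5.6 applies. Put $\bar Q=H-C$ and fix $j$. By (G3) and Step 2, there is a separated set $S\not\ni j$ of size $s$ such that, for each $k\in S$, the pair $(j,k)$ is not heavy and
$$\tau_t<|C_{jk}|\le(1+1/\log p)\tau_t.$$

In the identity $\lambda E_{jk}=C_{jk}(1-D_k)-\bar Q_{jk}D_k$, the two terms on the right do not have opposite signs. Hence $(1-D_k)/\lambda\le K/(s\tau_t)=O(1)$ for $k\in S$.

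Take $\beta_S=u=\operatorname{sgn}C_{Sj}$ and put $h=(u-\tilde\beta)/\lambda$. By (10), $\|h\|_\infty=O(1)$. The definition of $\tilde\beta$ gives
$$C_{SS}h=u+\bar Q_{SS}\tilde\beta/\lambda.$$
Since $\operatorname{sgn}\tilde\beta=u$ and $\bar Q$ is diagonally dominant, $u^T\bar Q_{SS}\tilde\beta\ge0$. So $u^TC_{SS}h\ge s$, and (G2) gives $u^Th\ge(1-o(1))s$.

Finally, the sign condition on $Q$ gives $\bar Q_{jS}\tilde\beta\le0$. Therefore
$$z_j=C_{jS}h-\bar Q_{jS}\tilde\beta/\lambda\ge\tau_t\,u^Th-o(1)\ge\sqrt{t/c}-o(1)>1,$$
which contradicts (3). □

## References

An, C., Wu, H.-N., and Yuan, X. (2021). The springback penalty for robust signal recovery. arXiv:2110.06754.

Bickel, P., and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist., 36*, 2577–2604.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Ass., 106*, 594–607.

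Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

d'Aspremont, A., and El Ghaoui, L. (2011). Testing the nullspace property using semidefinite programming. *Math. Program., 127*, 123–144.

Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. 1* (pp. 317–366). North-Holland.

Daye, Z. J., and Jeng, X. J. (2007). *Shrinkage and model selection with correlated variables via weighted fusion* (Technical Report 07-14). Department of Statistics, Purdue University. Journal version: *Comput. Statist. Data Anal., 53* (2009), 1284–1298.

El Anbari, M., and Mkhadri, A. (2013). The adaptive Gril estimator with a diverging number of parameters. arXiv:1302.6390.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist., 38*, 1–50.

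Fan, Z., and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Relat. Fields, 173*, 27–85.

Hebiri, M., and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Statist., 5*, 1184–1226.

Huang, J., Ma, S., Li, H., and Zhang, C.-H. (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. *Ann. Statist., 39*, 2021–2046.

Javanmard, A., and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res., 15*, 2869–2909.

Jia, J., and Rohe, K. (2015). Preconditioning the lasso for sign consistency. *Electron. J. Statist., 9*, 1150–1172.

Jia, J., and Yu, B. (2010). On model selection consistency of the elastic net when $p\gg n$. *Statistica Sinica, 20*, 595–611.

Kaushik, C., Romberg, J., and Muthukumar, V. (2025). A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

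Loh, P.-L., and Wainwright, M. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist., 45*, 2455–2482.

Slawski, M., zu Castell, W., and Tutz, G. (2010). Feature selection guided by structural information. *Ann. Appl. Statist., 4*, 1056–1080.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII* (pp. 173–202). Birkhäuser.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory, 55*, 2183–2202.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist., 38*, 894–942.

Zhao, P., and Yu, B. (2006). On model selection consistency of lasso. *J. Mach. Learn. Res., 7*, 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Ass., 101*, 1418–1429.

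Zou, H., and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B, 67*, 301–320.
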